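# A Normal Form and a Trichotomy for Recurrent Neural Networks with Memoryless Semialgebraic Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real weights raise the polynomial-time power of recurrent neural networks to $\mathbf{P/poly}$, real probabilities raise it to $\mathbf{BPP/log^*}$, and the Kolmogorov complexity of these numbers stratifies both classes. We prove that a large class of analog components offers no third possibility. To a rational network with a fair coin we attach a *cell*: a memoryless device whose output is a fixed semialgebraic function, with arbitrary real coefficients, of an input and of fresh uniform noise. The network sets the input and reads the output with any finite precision that it requests. First, every such cell is equivalent, under polynomial-time simulation, to finitely many real weights together with finitely many real probabilities. Second, every semialgebraic family of cells defined over $\mathbb Q$ decides exactly $\mathbf{BPP}$, $\mathbf{BPP/log^*}$ or $\mathbf{P/poly}$, according as the family is finite, infinite and separable, or non-separable in total variation. Bounding the Kolmogorov complexity of the parameters then gives, respectively, no hierarchy, the known hierarchy of stochastic networks, or that of analog networks with a fair coin. Finally, the trichotomy fails if cells may use the exponential function.

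## 1. Introduction

The computational power of a recurrent neural network depends on the numbers that it contains. With rational weights and the linear sigmoid, networks are equivalent to Turing machines [1]. With real weights, they decide $\mathbf{P/poly}$ in polynomial time [2], and evolving weights give the same class [3]. A rational network with a coin of real bias decides the smaller class $\mathbf{BPP/log^*}$ [4].

Balcázar, Gavaldà and Siegelmann refined this picture by bounding the Kolmogorov complexity of the weights [5]. Cabessa and Strozecki extended the refinement to evolving and stochastic networks [6]. Their three models produce two hierarchies. Parameters compressible at a rate in $\mathcal F$ give $\mathbf P/\mathcal F^*$ when used as weights, and $\mathbf{BPP}/(\mathcal F\circ\log)^*$ when used as probabilities.

A real number can enter a network in many other ways. It can be a firing threshold, the amplitude of a noise, or a coefficient of a nonlinear noisy circuit that the network probes adaptively. One would expect such mechanisms to release their digits at many different rates, and hence to produce many hierarchies. A unified view of analog and stochastic computation should say whether the two known hierarchies are merely two examples.

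We settle this question for all memoryless, time-invariant, semialgebraic mechanisms accessed with finite precision. We call them *cells*. Any fixed circuit with bounded output made of arithmetic operations, roots, comparisons, linear-sigmoid neurons, real constants and uniform noise is a cell. No continuity is assumed, and the output law may be discrete, continuous or singular. For networks that also have a fair coin, we prove two results.

- **Normal form (Theorem 8).** Each individual cell simulates, and is simulated by, a finite collection of real weights and real probabilities.
- **Trichotomy (Theorem 9).** Each semialgebraic family of cells over $\mathbb Q$ decides exactly $\mathbf{BPP}$, $\mathbf{BPP/log^*}$ or $\mathbf{P/poly}$. A metric criterion tells which. The same criterion determines every level of the Kolmogorov hierarchy of the family.

Thus a family that decides one language outside $\mathbf{BPP/log^*}$ already decides all of $\mathbf{P/poly}$. This gap is due to semialgebraicity: with the exponential function, infinitely many intermediate classes appear (Proposition 11).

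The proof changes coordinates in the parameter space so that each parameter is of one of two kinds. Any change in a parameter of the first kind, however small, moves the response to some query by a fixed amount in total variation. Changes of the second kind move all responses by at most a power of their size. The main difficulty is to measure the first kind efficiently, because the informative queries depend on the unknown parameters and may be exponentially rare. We find them by following the parameters through successive scales, with only polynomially many candidates at each scale.

Section 2 reviews earlier work, and Section 3 collects the tools. Section 4 defines the model. The normal form is proved in Section 5 and the classification of hierarchies in Section 6. Section 7 discusses the scope of the results.

## 2. Related Works

The Kolmogorov hierarchies come from [5, 6], from which we borrow the base-4 encoding and the padding of advice. Maass and Orponen showed that noise on the whole state reduces networks to finite automata [7]. Here, as in [4, 6], the rational part of the network is reliable.

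The closest work concerns Turing machines with physical experiments as oracles. Beggs, Costa, Loff and Tucker showed that a scattering experiment gives $\mathbf{P/poly}$ or $\mathbf{BPP/log^*}$, depending on its precision [8]. Our interface is modeled on their protocol with arbitrary precision. After the study of further experiments, Beggs, Costa, Poças and Tucker proposed logarithmic advice as the limit of realistic analogue-digital devices [9]. Beggs, Cortez, Costa and Tucker gave axioms on a stochastic oracle that suffice for its power to be $\mathbf{BPP/log^*}$ [10]. These results treat particular experiments or give sufficient conditions. For semialgebraic cells, we obtain a necessary and sufficient condition, exclude all other classes, and describe each individual device.

Several statistical ideas are reused. Minimum-distance selection is due to Yatracos [11], and the use of local packing numbers goes back to Le Cam [12]. Belkin and Sinha combined Noetherianity with algebraic geometry to learn families with polynomial moments [13]. We adapt their argument to analytic moments. First-order approximations of volumes appear in Koiran's work [14].

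## 3. Preliminaries

For a class $\mathcal F$ of functions, $\mathbf{BPP}/\mathcal F^*$ consists of the languages decided in polynomial time, with error at most $1/3$, by a probabilistic machine that reads only the first $f(n)$ bits of a fixed $\alpha\in\{0,1\}^\omega$, for some $f\in\mathcal F$. The error bound is required only for this $\alpha$. This is the convention of the machines with advice in [6], and it is written with a double slash in [9, 10]. Polynomial advice gives $\mathbf{P/poly}$, by Adleman's argument.

Following [6], a nonempty class $\mathcal F$ of non-decreasing functions is a class of *reasonable advice bounds* if, for each $f\in\mathcal F$:

- $f(n)\le n$;
- $f$ is dominated by a polynomial-time computable member of $\mathcal F$;
- $f\circ p$ is dominated by a member of $\mathcal F$, for every polynomial $p$.

The class $\mathcal F\circ\log$ consists of the functions $f(c\lceil\log n\rceil)$ with $f\in\mathcal F$ and $c\in\mathbb N$.

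A real vector $\theta$ belongs to $K^{\mathcal F}$ if there are $\alpha\in\{0,1\}^\omega$ and $f\in\mathcal F$ such that $\theta$ can be approximated within $2^{-N}$, in time polynomial in $N$, from the first $f(N)$ bits of $\alpha$. We use the encoding
$$\delta_4(\beta)=\sum_{i\ge0}(2\beta_i+1)4^{-i-1}.$$
An approximation of $\delta_4(\beta)$ within $4^{-N-1}$ yields the first $N$ bits of $\beta$. On these numbers, $K^{\mathcal F}$ therefore agrees with the class $K^{\mathcal F}_{\rm poly}$ of [6].

A set or map is *semialgebraic* if it is defined by a Boolean combination of real polynomial inequalities. It is *$\mathbb Q$-semialgebraic* if the coefficients can be taken rational. A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Lebesgue measure is denoted by $\lambda$ and total variation distance by $\mathrm{TV}$. We need the following known facts.

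**(G1)** Both kinds of semialgebraic sets are closed under quantification and admit choice functions. A $\mathbb Q$-semialgebraic condition that holds at a generic point holds near it. Near a generic point, a $\mathbb Q$-semialgebraic map is analytic and has constant rank. A semialgebraic set has the dimension of its Zariski closure [15].

**(G2)** In a semialgebraic family of functions of $t>0$, each member either vanishes for small $t$ or is asymptotic to $ct^a$ as $t\to0$, with $c\neq0$. The exponent $a$ lies in a finite set of rationals that depends only on the family. This is Puiseux's theorem for curves of bounded degree [16].

**(G3)** For a fixed degree and a fixed number of variables, one can decide in polynomial time whether a Boolean combination of rational polynomial inequalities has a solution, and approximate one to a given number of digits [16]. In particular, fixed $\mathbb Q$-semialgebraic conditions can be tested, and fixed $\mathbb Q$-semialgebraic maps approximated, at rational points in polynomial time.

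**(G4)** If a polynomial $P$ has bounded degree and coefficient norm 1, then $\lambda\{z\in[0,1]^\nu:|P(z)|\le\delta\}\le C\delta^c$ [17].

**(G5)** In a semialgebraic family of subsets of a cube, the volume is definable in $\mathbb R_{\rm an,exp}$ as a function of the parameters [18, 19]. This structure is o-minimal [20].

**(G6)** Consider a family of subsets of a cube, definable in an o-minimal structure. The closed cubes of a grid of mesh $\eta$ that meet both a member and its complement have total volume at most $C\eta$, uniformly over the family [21, Chapters 3–5].

The letters $C$ and $c$ denote positive constants, which may change from line to line. They may depend on the objects and tolerances that have been fixed, but never on a query or a scale.

## 4. Recurrent Neural Networks with a Cell

**Definition 1.** A *cell* is a semialgebraic map $F:[0,1]^k\times[0,1]^l\to[0,1]^m$. A *setting* is a pair $q=(a,s)$ with $0<s\le1$ and $a\in[0,1-s]^k$. The *response* to $q$ is
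$$Y=F(a+sv,\omega)+s\xi,$$
where $(v,\omega,\xi)$ is uniform in $[0,1]^\nu$ and $\nu=k+l+m$. A *query* consists of a rational setting and an integer $N$ in unary. Its *answer* is $2^{-N}\lfloor2^NY\rfloor$, with fresh randomness for each query.

The variable $\omega$ is the internal noise of the cell. The terms $sv$ and $s\xi$ are the errors made in setting the input and reading the output. Since $s$ is written in binary, these errors can be made exponentially small in polynomial time.

A *network with cell $F$* is a rational-weighted recurrent network with a fair coin, which writes queries and reads answers bit by bit. We denote by $\mathbf{RNN}[F]$ the class of languages that such networks decide in polynomial time with error at most $1/3$. By the simulation of [1], they are polynomially equivalent to probabilistic Turing machines that query $F$. We describe all algorithms in the latter form.

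For $r\in[0,1]^{d_0}$ and $p\in[0,1]^{d_1}$, the *standard cell* is
$$S_{r,p}(\omega)=\big(r,\ \mathbf 1[\omega_1<p_1],\dots,\mathbf 1[\omega_{d_1}<p_{d_1}]\big).$$
It provides approximations of the real weights $r$, and tosses of coins with the real probabilities $p$.

This is the oracle form of the usual analog and stochastic models. A network with real biases $r$ uses only polynomially many of their digits in polynomial time [2]. Conversely, it can approximate them by bisection. With the linear sigmoid $\sigma$, iterating $z\mapsto\sigma(2z-\frac12)$ from $\sigma(\frac12+r_i-y)$ compares $r_i$ with $y$ in $N$ steps, unless $|r_i-y|<2^{-N}$. A random shift of the bisection grid makes that exception unlikely.

**Definition 2.** A cell $F'$ *simulates* $F$ if some polynomial-time probabilistic machine querying $F'$, given a query to $F$ and $1^n$, outputs a string whose law is within $1/n$ of the law of the answer in total variation. Two cells are *equivalent* if they simulate each other.

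Equivalent cells give the same class of languages: one simulates each query with small error and takes a majority over several runs.

**Definition 3.** A *family* $(F_\theta)_{\theta\in\Theta}$ consists of a nonempty $\mathbb Q$-semialgebraic set $\Theta$ and cells $F_\theta$ such that $(\theta,u,\omega)\mapsto F_\theta(u,\omega)$ is $\mathbb Q$-semialgebraic. Let $\mu_{\theta,q}$ be the law of the response of $F_\theta$ to $q$. For $0\le t\le1$, set
$$D_t(\theta,\theta')=\sup_{q=(a,s),\ s\ge t}\mathrm{TV}(\mu_{\theta,q},\mu_{\theta',q}),\qquad D=D_0=\sup_{t>0}D_t.$$
These are pseudometrics. The metric space $\Theta/D$ is obtained by identifying parameters at $D$-distance zero.

Every cell belongs to a family: replace the real coefficients in its definition by variables, and let $\Theta$ be the set of values for which the formula still defines a cell.

Let $\theta^*\in\Theta$, and let $d$ be the transcendence degree of $\mathbb Q(\theta^*)$. A *chart* at $\theta^*$ is an analytic $\mathbb Q$-semialgebraic map $\varphi:O\to\Theta$ on a closed rational cube $O\subset(0,1)^d$, together with a generic interior point $x^*$ such that $\varphi(x^*)=\theta^*$.

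Charts exist. Indeed, $\theta^*$ is the value of a $\mathbb Q$-semialgebraic map at a transcendence basis chosen among its coordinates, and it remains to apply (G1) and rescale. In every chart, $x^*$ is algebraic over $\mathbb Q(\theta^*)$, since the transcendence degrees agree. We write $F_x$, $\mu_{x,q}$ and $D_t(x,x')$ for the objects attached to $\varphi(x)$ and $\varphi(x')$. The cube $O$ may be shrunk at will.

## 5. The Analog and Stochastic Parts of a Cell

Fix a family and a chart. Let $G_{x,q}:[0,1]^\nu\to[0,2]^m$ be the map from $(v,\omega,\xi)$ to the response, so that $\mu_{x,q}$ is the image of $\lambda$ under $G_{x,q}$.

### 5.1. Distances between cells

The first lemma shows that polynomially many digits of the parameters suffice to simulate a cell.

**Lemma 1.** *After shrinking $O$, the following hold for all $x,x'\in O$ and all settings $q=(a,s)$ and $q'$.*

*(i) $\mathrm{TV}(\mu_{x,q},\mu_{x,q'})\le C|q-q'|/s$.*

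*(ii) $\mathrm{TV}(\mu_{x,q},\mu_{x',q})\le Cs^{-k-1}|x-x'|^c$.*

*(iii) Given a rational $x$, a query and $1^n$, the answer of $F_x$ can be sampled within total variation $1/n$ in polynomial time, using fair coins only.*

*Proof.* (i) The response is a fixed function of $(a+sv,s\xi)$. This pair is uniform on a cube, and the bound holds for the two uniform laws.

(ii) The conditions $y\le F_{x,i}(u,\omega)$ are described by the signs of finitely many nonzero rational polynomials $P(x,u,\omega,y)$. Since $x^*$ is generic, no $P(x^*,\cdot)$ is the zero polynomial. Shrink $O$ so that the norms of the $P(x,\cdot)$ are bounded below.

The signs of $P(x,\cdot)$ and $P(x',\cdot)$ differ only where $|P(x,\cdot)|\le C|x-x'|$. By (G4) and integration in $y$,
$$\int|F_x-F_{x'}|\,du\,d\omega\le C|x-x'|^c.$$
The input $a+sv$ has density at most $s^{-k}$. Translating $s\xi$ by a vector $h$ moves its law by at most $C|h|/s$. The bound follows.

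(iii) The answer is a function on $[0,1]^\nu$ with $2^{O(N+1)}$ values, whose level sets belong to one semialgebraic family. By (G6), truncating the argument to $O(N+\log n+1)$ digits changes the answer with probability at most $1/n$. At the truncated argument, the answer is found by bisection and (G3). ∎

A cube of side $s<t$ inside $[0,1]^k$ can be enlarged to one of side $t$. Hence, for $0<t'\le t\le1$,
$$D_t(x,x')\le Ct^{-k-1}|x-x'|^c,\qquad 0\le D_{t'}-D_t\le C\,\frac{t-t'}{t}.\tag{1}$$

Total variation is not semialgebraic in general. We compare it with semialgebraic tests in two ways. In the second, the tests have a complexity that does not depend on the accuracy.

**Lemma 2.** *(i) For every rational $\varepsilon>0$, there is a $\mathbb Q$-semialgebraic function $D^\varepsilon_t(x,x')$ on $[0,1]\times O^2$ within $\varepsilon$ of $D_t(x,x')$. Moreover, one can choose, $\mathbb Q$-semialgebraically in $(t,x,x')$, a setting $q$ with $s\ge t$ and a set $S$ such that*
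$$\mu_{x,q}(S)-\mu_{x',q}(S)\ge D_t(x,x')-\varepsilon.$$
*(ii) With $Q$ ranging over the closed subcubes of $[0,1]^\nu$,*
$$\mathrm{TV}(\mu_{x,q},\mu_{x',q})^{\nu+1}\le C\sup_Q\big|(\mu_{x,q}-\mu_{x',q})(G_{x,q}(Q))\big|.$$

*Proof.* Write $\mu=\mu_{x,q}$, $\mu'=\mu_{x',q}$, $G=G_{x,q}$ and $\tau=\mathrm{TV}(\mu,\mu')$. Let $H$ be the set of points $y$ such that $\mu(B)>\mu'(B)$ for all sufficiently small balls $B$ centered at $y$.

Let $f$ be the density of $\mu-\mu'$ with respect to $\mu+\mu'$. By the Lebesgue–Besicovitch differentiation theorem, $\{f>0\}\subseteq H\subseteq\{f\ge0\}$ up to null sets. So $\mu-\mu'$ restricts to a nonnegative measure on $H$, of mass $\tau$.

By (G5), $H$ is definable in $\mathbb R_{\rm an,exp}$, uniformly in $(x,x',q)$. Let $E$ be the union of the cubes of the $\eta$-grid that lie in $G^{-1}(H)$. Then $G(E)\subseteq H$, and $\mu(H\setminus G(E))\le C\eta$ by (G6). Therefore
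$$(\mu-\mu')(G(E))\ge\tau-C\eta.\tag{2}$$

(ii) We may assume $\tau>0$. Choose $\eta$ of order $\tau$ with $C\eta\le\tau/2$. By subadditivity on $H$, one of the at most $\eta^{-\nu}$ cubes $Q$ of $E$ satisfies $(\mu-\mu')(G(Q))\ge\eta^\nu\tau/2$.

(i) Fix $\eta$ with $C\eta\le\varepsilon/4$. For each of the finitely many unions $E$ of grid cubes, $\mu(G(E))$ and $\mu'(G(E))$ are volumes of sets in $\mathbb Q$-semialgebraic families. Count the cubes of a fixed finer grid contained in these sets. By (G6), this gives a $\mathbb Q$-semialgebraic approximation of $(\mu-\mu')(G(E))$ within $\varepsilon/4$.

Let $D^\varepsilon_t$ be the supremum of this approximation over $E$ and the settings with $s\ge t$. Choose $(E,q)$ attaining it within $\varepsilon/4$, and put $S=G(E)$. Both claims follow from (2). ∎

We call the pair $(q,S)$ a *test*. Part (ii) allows us to control the distances by a single semialgebraic object.

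**Lemma 3.** *On $T=[0,1]\times O$, there are a function $\Delta$ and a totally bounded semialgebraic pseudometric $\varrho$ such that*
$$\Delta(t,x)\le D_t(x^*,x)\le C\Delta(t,x)^c,\qquad|\Delta(z)-\Delta(z')|\le C\varrho(z,z')^c.$$

*Proof.* Let $\Delta(t,x)$ be the supremum of $|(\mu_{x^*,q}-\mu_{x,q})(S)|$ over the settings with $s\ge t$ and the sets $S=G_{x^*,q}(Q)$. Lemma 2(ii) gives the first two inequalities.

The sets $G_{x^*,q}^{-1}(S)$ and $G_{x,q}^{-1}(S)$ are described by two fixed Boolean formulas in the signs of polynomials $P_1,\dots,P_J$ on $[0,1]^\nu$. These have bounded degree, and their coefficients depend polynomially on $(x,q,Q)$. Divide each nonzero $P_i$ by its norm. The resulting *code* lies in the compact space $\mathcal X$ of $J$-tuples of such polynomials, each of norm 0 or 1.

At every point of $\mathcal X$, the two formulas define two subsets of $[0,1]^\nu$. Let $\Phi$ be the absolute difference of their volumes. Codes at distance less than 1 have the same zero entries, so (G4) shows that $\Phi$ is Hölder continuous on $\mathcal X$.

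Let $K(t,x)\subseteq\mathcal X$ be the set of codes obtained as $q$ and $Q$ vary, with $s\ge t$. Define $\varrho(z,z')$ as the Hausdorff distance between $K(z)$ and $K(z')$. This function is semialgebraic, and it is totally bounded because $\mathcal X$ is compact. Finally, $\Delta(z)=\sup_{K(z)}\Phi$, which gives the last inequality. ∎

The next lemma is the central estimate. Its first part excludes intermediate rates of convergence. Its second part makes an efficient search possible.

**Lemma 4.** *(i) Let $M\subseteq O$ be a semialgebraic set containing $x^*$. If $D(x^*,x)\to0$ as $x\to x^*$ in $M$, then $D(x^*,x)\le C|x-x^*|^c$ on $M$.*

*(ii) There is $\varepsilon_0>0$ with the following property. For every $\varepsilon>0$, there are a neighborhood $W$ of $x^*$ and a constant $C$ such that, for all $0<t\le1$, any subset of $W$ whose pairwise $D_t$-distances lie in $(\varepsilon,\varepsilon_0]$ has at most $C(1+\ln(1/t))^d$ elements.*

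*Proof.* (i) Put $M_\delta=\{(0,x):x\in M,\ |x-x^*|\le\delta\}$. Let $h(\delta)$ be the supremum, over $0<\delta'\le\delta$, of the $\varrho$-Hausdorff distance between $M_\delta$ and $M_{\delta'}$.

In a finite cover of $T$ by small $\varrho$-balls, the collection of balls meeting $M_\delta$ stabilizes as $\delta\to0$. Hence $h(\delta)\to0$. Since $h$ is semialgebraic and bounded, (G2) gives $h(\delta)\le C\delta^c$.

Every point of $M_\delta$ is thus within $C\delta^c$ of a point of $M_{\delta'}$, for every $\delta'\le\delta$. By hypothesis, $\sup_{M_{\delta'}}\Delta\to0$ as $\delta'\to0$. Lemma 3 now bounds $\Delta$, and then $D(x^*,\cdot)$, by $C\delta^c$ on $M_\delta$.

(ii) We first replace volume by a semialgebraic quantity $V(A)$, defined for semialgebraic $A\subseteq[0,1]^d$ by induction on $d$. In dimension zero, $V(A)$ is the cardinality of $A$. Otherwise, let $A^h\subseteq[0,1]^{d-1}$ be the set of points whose fiber in $A$ has length at least $h$, and set
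$$V(A)=\sup_{0<h\le1}h\,V(A^h).$$
On a semialgebraic family, $V$ is semialgebraic, and the same holds over $\mathbb Q$. We have
$$V(A)\le\lambda(A),\qquad\lambda(A)\le b\,(1+\ln(1/b))^d\quad\text{if }V(A)\le b,\ 0<b\le1.\tag{3}$$
Both bounds follow by induction from $\lambda(A)=\int_0^1\lambda(A^h)\,dh$. For the second, bound the integrand by 1 when $h<b$, and use $V(A^h)\le b/h$ when $h\ge b$.

Consider a semialgebraic family $(A_t)$ whose volume is positive for small $t$. By (G2) and (3), $V(A_t)\sim ct^a$, where $a=\lim_{t\to0}\ln\lambda(A_t)/\ln t$. Call $a$ the *exponent* of the family. Smaller sets have exponents at least as large. The exponent of a finite union is the least exponent of its non-null parts.

For rational $\varepsilon>0$, put
$$Y_\varepsilon(t,x)=\{x'\in O:D^\varepsilon_t(x,x')\le2\varepsilon\}.$$
This set lies between the closed $D_t$-balls of radii $\varepsilon$ and $3\varepsilon$ about $x$. It has positive volume by (1). Let $a(\varepsilon)$ be the exponent of $Y_\varepsilon(t,x^*)$. Then $a(\varepsilon')\ge a(\varepsilon)$ whenever $\varepsilon'\le\varepsilon/3$.

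*We claim that $a(\varepsilon)$ is constant for small $\varepsilon$.* The $\varrho$-balls in $T$ form one semialgebraic family. By (G2), the exponents of their $t$-slices lie in a finite set $\mathcal A$, and so do those of finite unions of balls.

Given $\varepsilon$ and $\varepsilon'$, cover $T$ by finitely many balls on each of which $\Delta$ varies by at most $\varepsilon'$. Let $Z$ be the union of those meeting $\{\Delta\le3\varepsilon'\}$. If $\varepsilon'$ is small enough, Lemma 3 gives
$$Y_{\varepsilon'}(t,x^*)\subseteq Z_t\subseteq Y_\varepsilon(t,x^*)\quad\text{for all }t.$$
So the interval $[a(\varepsilon),a(\varepsilon')]$ meets $\mathcal A$. In particular, $a=\sup_\varepsilon a(\varepsilon)$ is finite. Choose $\varepsilon$ such that $[a(\varepsilon),a)$ contains no element of $\mathcal A$. Then $a(\varepsilon')=a$ for all small $\varepsilon'$, as claimed.

Fix a rational $\varepsilon_0$ such that $a(\varepsilon)=a$ for $\varepsilon\le2\varepsilon_0$. For each such $\varepsilon$, there are positive rationals $c_1,c_2,t_0$ with
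$$c_1t^a\le V(Y_\varepsilon(t,x))\le c_2t^a\quad\text{for all }0<t\le t_0\tag{4}$$
at $x=x^*$. This is a $\mathbb Q$-semialgebraic condition on $x$. By (G1), it holds near $x^*$.

It suffices to prove (ii) for rational $\varepsilon\le\varepsilon_0$. Choose $W$ and $t_0$ so that (4) holds on $W$ for both tolerances $\varepsilon/6$ and $2\varepsilon_0$. If points $x_i\in W$ have pairwise distances in $(\varepsilon,\varepsilon_0]$, the sets $Y_{\varepsilon/6}(t,x_i)$ are disjoint and lie in $Y_{2\varepsilon_0}(t,x_1)$. Comparing volumes through (3) and (4) proves the bound for $t\le t_0$. For $t>t_0$, inequality (1) separates the points by a constant Euclidean distance, so their number is bounded. ∎

### 5.2. The analog part

We now show that a cell can be learned, to constant accuracy, on all settings down to an exponentially small scale.

**Proposition 5.** *Let $\varepsilon>0$. There are a rational cube $W\subseteq O$ around $x^*$ and a polynomial-time machine with the following property. For every $y\in W$, given $1^N$ and the cell $F_y$, it outputs with probability at least $1-2^{-N}$ a rational $\hat x\in W$ such that $D_{2^{-N}}(\hat x,y)\le\varepsilon$.*

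*Proof.* Fix a positive rational $\eta\le\min(\varepsilon,\varepsilon_0)/50$. By (1), there is a rational $0<c_0<1$ such that $D_{(1-c_0)t}\le D_t+\eta$ for all $t$. Take $W$ of $D_1$-diameter at most $\eta$, small enough for Lemma 4(ii) to apply with separation $2\eta$.

> **Procedure 1.** Start with $t=1$ and with $\hat x$ the center of $W$. Repeat the following steps until $t\le2^{-N}$, then return $\hat x$.
>
> 1. Replace $t$ by $(1-c_0)t$, and set $\Lambda=\emptyset$.
> 2. While some $x\in W$ satisfies $D^\eta_t(\hat x,x)\le22\eta$ and $D^\eta_t(x',x)>4\eta$ for all $x'\in\Lambda$, add to $\Lambda$ a rational point of $W$ within $D_t$-distance $\eta$ of $x$.
> 3. For each ordered pair in $\Lambda$, take the test $(q,S)$ of Lemma 2(i) with tolerance $\eta$. Let $g(z)$ be the vector of the probabilities $\mu_{z,q}(S)$ of these tests. Estimate every entry of $g(y)$, and of $g(x)$ for $x\in\Lambda$, within $\eta$.
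> 4. Replace $\hat x$ by the point of $\Lambda$ whose estimate is closest to that of $y$ in the maximum norm.

*Running time.* There are $O(N)$ rounds. The points of $\Lambda$ are more than $2\eta$ apart and within $24\eta$ of $\hat x$. Lemma 4(ii) therefore gives $|\Lambda|=O(N^d)$. By (1), each point can be written with $O(N)$ digits. Step 2 takes polynomial time by (G3).

To run a test, replace its setting by a rational one with $O(N)$ digits. By Lemma 1(i), this can be done at a cost of $\eta/3$ in probability. The response has density at most $s^{-m}$. By (G6), truncating it to $O(N)$ digits changes its membership in $S$ with probability at most $\eta/3$. Membership of the truncated point is decided by (G3).

Responses are obtained from the cell for $y$, and from Lemma 1(iii) for $x\in\Lambda$. By Hoeffding's inequality, polynomially many samples make all estimates of all rounds correct with probability at least $1-2^{-N}$.

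*Correctness.* Assume that the estimates are correct. We show that $D_t(\hat x,y)\le20\eta$ after each round, as is the case initially.

After Step 1, $D_t(\hat x,y)\le21\eta$, so $D^\eta_t(\hat x,y)\le22\eta$. When Step 2 ends, some $x^\circ\in\Lambda$ must therefore satisfy $D_t(x^\circ,y)\le5\eta$. The estimates for $x^\circ$ and $y$ differ by at most $7\eta$. Hence the new $\hat x$ satisfies
$$\|g(\hat x)-g(y)\|_\infty\le9\eta,\qquad\|g(\hat x)-g(x^\circ)\|_\infty\le14\eta.$$
The test of the pair $(\hat x,x^\circ)$ gives $D_t(\hat x,x^\circ)\le15\eta$, and so $D_t(\hat x,y)\le20\eta$. ∎

The next proposition identifies the parameters that Procedure 1 measures.

**Proposition 6.** *The chart at $\theta^*$ can be chosen so that, for some $0\le d_0\le d$ and $\varepsilon_1>0$, the projection $\pi(x)=(x_1,\dots,x_{d_0})$ has the following properties on $O$.*

*(i) If $0\le t\le1$ and $D_t(x,x')\le\varepsilon_1$, then $|\pi(x)-\pi(x')|\le Ct^c$.*

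*(ii) If $\pi(x)=\pi(x^*)$, then $D(x^*,x)\le C|x-x^*|^c$.*

*Proof.* Start with any chart. Let $B(x,\rho)$ be the closed ball for the metric $D(x,x')+|x-x'|$. For every rational $\rho>0$, Lemma 2(i) provides a $\mathbb Q$-semialgebraic family of sets $N_\rho(x)$ with
$$B(x,\rho)\subseteq N_\rho(x)\subseteq B(x,2\rho).$$

The ideal of real polynomials vanishing on $B(x^*,\rho)$ grows as $\rho$ decreases. By Noetherianity, we can fix $\rho$ so that it is the same ideal $I$ for all radii up to $6\rho$. Suppose that $I$ is generated in degree at most $b$.

Let $E(x)$ be the space of polynomials of degree at most $b$ that vanish on $N_\rho(x)$. At $x^*$, all of them also vanish on $N_{3\rho}(x^*)$. By (G1), the same holds at every $x$ near $x^*$.

If $x,x'$ are near $x^*$ and $x'\in B(x,\rho)$, then $N_\rho(x')\subseteq N_{3\rho}(x)$. Thus $E(x)\subseteq E(x')$, and $E(x)=E(x')$ by symmetry.

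Let $R(x)$ be the matrix of the orthogonal projection onto $E(x)$, in the monomial basis. The map $R$ is $\mathbb Q$-semialgebraic, so it is analytic and has constant rank $d_0$ near $x^*$. Choose $d_0$ entries of $R$ with independent differentials, and complete them with coordinate functions to a local coordinate system. After rational rescaling, this gives a new chart. On a small enough cube $O$, the maps $R$ and $\pi$ have the same fibers, and
$$D(x,x')\le\rho/2\ \Longrightarrow\ \pi(x)=\pi(x').\tag{5}$$

(i) Put $\varepsilon_1=\rho/6$ and
$$\psi(t)=\sup\{|\pi(x)-\pi(x')|:x,x'\in O,\ D^{\varepsilon_1}_t(x,x')\le2\varepsilon_1\}.$$
Suppose that $\psi(t)$ does not tend to 0 with $t$. Each $D_t$ with $t>0$ is continuous by (1), and $D_t$ is monotone in $t$. Compactness then gives $x,x'$ with $\pi(x)\ne\pi(x')$ and $D_t(x,x')\le3\varepsilon_1$ for all $t>0$. This contradicts (5). Since $\psi$ is semialgebraic, (G2) yields $\psi(t)\le Ct^c$. The case $t=0$ follows from (5).

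(ii) Let $M=\{x\in O:\pi(x)=\pi(x^*)\}$. Each $x\in M$ satisfies $E(x)=E(x^*)$ and $x\in N_\rho(x)$. Hence, in the old coordinates, $I$ vanishes on $M$.

For small $\rho'$, the set $N_{\rho'}(x^*)$ lies in $M$ by (5), and its ideal is $I$. Its Zariski closure therefore contains $M$. By (G1) it has the dimension of $M$, and so it has nonempty interior in $M$.

Fix a rational $\varepsilon>0$ and a coordinate vector $e_i$ with $i>d_0$. At $x=x^*$, the semialgebraic set
$$\{h>0:D^\varepsilon_0(x,x+he_i)\le3\varepsilon\}$$
either contains or avoids some interval $(0,h_0)$ with $h_0$ rational. By (G1), the same alternative holds for all $x$ near $x^*$.

It cannot avoid the interval. Indeed, for arbitrarily small $\rho'\le\varepsilon/2$, the set $N_{\rho'}(x^*)$ contains points $x$ and $x+he_i$ with $0<h<h_0$, and these satisfy $D(x,x+he_i)\le2\varepsilon$.

Consequently, $D(x,x+he_i)\le4\varepsilon$ for all $x$ near $x^*$ and all $0<h<h_0$. Changing one coordinate at a time gives $D(x^*,x)\le4d\varepsilon$ for $x\in M$ near $x^*$. As $\varepsilon$ is arbitrary, Lemma 4(i) applies. ∎

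### 5.3. The stochastic part

The remaining parameters will be recovered from the *moments*
$$m_{\beta,\gamma}(x)=\int u^\beta F_x(u,\omega)^\gamma\,du\,d\omega,\qquad\beta\in\mathbb N^k,\ \gamma\in\mathbb N^m.$$
Part (ii) below is a form of the classical analyticity of periods. We give a proof because one neighborhood must serve for all the moments.

**Lemma 7.** *(i) Two parameters are at $D$-distance zero if and only if their moments agree. A fixed moment can be estimated within $\delta$, with failure probability $2^{-n}$, in time polynomial in $1/\delta$ and $n$. This can be done either by querying the cell or from a rational parameter $x$.*

*(ii) All moments are analytic on a common neighborhood of $x^*$.*

*Proof.* (i) The moments determine the law of $(u,F_x(u,\omega))$ for uniform $(u,\omega)$, and this law determines every $\mu_{x,q}$.

Conversely, let $1/s$ be an integer and let $a$ be the lower corner of a random cube of the $s$-grid. If $Y$ is the response to $(a,s)$, the expectation of $a^\beta Y^\gamma$ is within $O(s)$ of the moment. So the response laws determine the moments. Averaging gives the estimates, using Lemma 1(iii) when $x$ is rational.

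(ii) For $\gamma_i\ge1$, write $F_i^{\gamma_i}=\int_0^{F_i}\gamma_iy^{\gamma_i-1}dy$. Each moment becomes $\int_{A_x}\psi(z)\,dz$, where $\psi$ is a polynomial and $A$ is one of $2^m$ bounded $\mathbb Q$-semialgebraic sets in the variables $(x,z)$. Fix $A$, and let $P$ be the product of the nonzero polynomials describing it. Then $A\setminus\{P=0\}$ is a union of components of $\{P\ne0\}$.

Hironaka's theorem [22] gives a smooth variety $X$ over $\mathbb Q$ and a projective morphism $\sigma$ from $X$ to the $(x,z)$-space with two properties. It is an isomorphism over $\{P\ne0\}$, and $H=\sigma^{-1}\{P=0\}$ is a simple normal crossing divisor.

Consider the map $x\circ\sigma$ on $X$ and on each intersection of components of $H$. By generic smoothness, all their critical values lie in a proper subvariety defined over $\mathbb Q$. Choose an open cube $W$ around the generic point $x^*$ that avoids this subvariety, and on which $P(x,\cdot)\not\equiv0$.

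Over $W$, the real manifold $X(\mathbb R)$ has local analytic coordinates $(x,\zeta)$ in which $H$ is a union of hyperplanes $\zeta_j=0$. Each $\partial/\partial x_i$ thus lifts locally to an analytic vector field tangent to $H$. Two lifts differ by a vertical field tangent to $H$, and such fields form a locally free sheaf. Its first cohomology vanishes by Cartan's Theorem B for real-analytic manifolds [23]. Hence there are global analytic lifts.

Their flows preserve $H$, and therefore preserve $\tilde A=\sigma^{-1}(A\setminus\{P=0\})$ and its closure. This closure is proper over $W$, so the flows through it exist as long as $x$ stays in $W$. Composing them gives diffeomorphisms $\Psi_x:\tilde A_{x^*}\to\tilde A_x$. They depend analytically on $(x,\zeta)$ near $W\times\overline{\tilde A_{x^*}}$, and $\Psi_{x^*}$ is the identity.

Orient $\tilde A_{x^*}$ by $\sigma$. A change of variables gives
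$$\int_{A_x}\psi\,dz=\int_{\tilde A_{x^*}}(\sigma\circ\Psi_x)^*(\psi\,dz).$$
The domain on the right is fixed and relatively compact, and the form is analytic up to its boundary. The integral is therefore analytic on $W$, which does not depend on $\psi$. ∎

We can now prove the normal form.

**Theorem 8.** *Every cell $F$ is equivalent to a standard cell $S_{r,p}$. In particular, $\mathbf{RNN}[F]=\mathbf{RNN}[S_{r,p}]$. The entries of $(r,p)$ can be taken algebraically independent, and their number is at most the transcendence degree of the field generated by the coefficients of $F$.*

*Proof.* Place $F$ in a family. Among the parameters at $D$-distance zero from that of $F$, choose $\theta^*$ of least transcendence degree $d$. The cells $F$ and $F_{\theta^*}$ have the same answer laws. Take the chart of Proposition 6, and write $x^*=(r,p)$ with $r=\pi(x^*)$. If $d=0$, Lemma 1(iii) already proves the theorem, with $r$ and $p$ empty.

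*The standard cell simulates $F$.* For $(\hat r,\hat p)\in O$, pass through the point $(r,\hat p)$. Proposition 6(ii) and Lemma 1(ii) give
$$\mathrm{TV}\big(\mu_{x^*,q},\mu_{(\hat r,\hat p),q}\big)\le C|p-\hat p|^c+Cs^{-k-1}|r-\hat r|^c.\tag{6}$$
Polynomially many tosses make the first term at most $1/(4n)$, except with probability $1/(4n)$. Reading $O(1+\log(n/s))$ digits of $r$ makes the second term at most $1/(4n)$. It remains to sample by Lemma 1(iii).

*The cell $F$ measures $r$.* Apply Proposition 5 with $\varepsilon=\varepsilon_1$. By Proposition 6(i), its output satisfies $|\pi(\hat x)-r|\le C2^{-cN}$.

*The cell $F$ estimates $p$.* The ring of analytic germs at $x^*$ is Noetherian. So the ideal generated by all $m_{\beta,\gamma}-m_{\beta,\gamma}(x^*)$ is generated by finitely many of them. Let $\mathbf m$ be the vector of the corresponding moments.

We claim that $x^*$ is isolated in $\{x:\mathbf m(x)=\mathbf m(x^*)\}$. Otherwise, the curve selection lemma [24] gives a nonconstant analytic arc from $x^*$ in this set, inside the neighborhood of Lemma 7(ii). Every moment is constant on an initial piece of the arc, and hence on the whole arc by analyticity. All points of the arc are therefore at $D$-distance zero from $x^*$.

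Some coordinate takes a rational value along the arc. The corresponding parameter has transcendence degree less than $d$, contrary to the choice of $\theta^*$. This proves the claim.

The Łojasiewicz inequality [24] now gives
$$|\mathbf m(x)-\mathbf m(x^*)|\ge c\,|x-x^*|^C$$
on a small rational cube around $x^*$. Using Lemma 7(i), estimate $\mathbf m(x^*)$ within $\delta$, and do the same at each point of a $\delta$-grid of this cube. The grid point $x$ with the closest estimate satisfies $|\mathbf m(x)-\mathbf m(x^*)|\le C\delta$, so $|x-x^*|\le C\delta^c$. Thus $p$ can be estimated within $1/n$ in time polynomial in $n$.

To simulate a query to $S_{r,p}$, measure $r$ within $cs/n$, estimate $p$ within $c/n$, and sample with these rational values. ∎

## 6. Hierarchies

For a family $(F_\theta)_{\theta\in\Theta}$ and a set $\Theta'\subseteq\Theta$, put
$$\mathbf{RNN}[\Theta']=\bigcup_{\theta\in\Theta'}\mathbf{RNN}[F_\theta].$$
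The classes $\mathbf{RNN}[\Theta\cap K^{\mathcal F}]$ form the Kolmogorov hierarchy of the family. The following theorem lists all such hierarchies.

**Theorem 9.** *For every family of cells in the sense of Definition 3, and every class $\mathcal F$ of reasonable advice bounds, the classes are as follows.*

| The space $\Theta/D$ is | $\mathbf{RNN}[\Theta]$ | $\mathbf{RNN}[\Theta\cap K^{\mathcal F}]$ |
|---|---|---|
| finite | $\mathbf{BPP}$ | $\mathbf{BPP}$ |
| infinite and separable | $\mathbf{BPP/log^*}$ | $\mathbf{BPP}/(\mathcal F\circ\log)^*$ |
| not separable | $\mathbf{P/poly}$ | $\mathbf{BPP}/\mathcal F^*$ |

*Proof.* For each $\theta^*\in\Theta$, fix a chart as in Proposition 6, small enough for all moments to be analytic on it. Only countably many maps $\varphi$ occur. Inequality (6) holds in each chart, since its proof did not use minimality.

Two observations will be used. First, $\theta^*\in K^{\mathcal F}$ implies $x^*\in K^{\mathcal F}$. Indeed, $x^*$ is the value of a $\mathbb Q$-semialgebraic map at a transcendence basis taken from $\theta^*$. This map is locally Lipschitz by (G1) and can be approximated by (G3). Likewise, $x\in O\cap K^{\mathcal F}$ implies $\varphi(x)\in K^{\mathcal F}$.

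Second, we use the padding of [6]. Let $\alpha\in\{0,1\}^\omega$, and let $g\in\mathcal F$ be polynomial-time computable. Form $\beta$ by concatenating, for $i=1,2,\dots$, the blocks
$$\alpha_{g(i-1)}\cdots\alpha_{g(i)-1}\,0.$$
The first $g(N)$ bits of $\alpha$ yield the first $N$ bits of $\beta$, so $\delta_4(\beta)\in K^{\mathcal F}$. Conversely, the first $2N$ bits of $\beta$ yield the first $g(N)$ bits of $\alpha$. Both conversions take polynomial time. When the parameters are unrestricted, we simply take $\beta=\alpha$.

We distinguish three exhaustive cases.

*Case 1: some chart has $d_0\ge1$.* Take the cube $W$ of Proposition 5 for $\varepsilon=\varepsilon_1$. Inside it, choose a segment
$$x(\tau)=x^\circ+\tau he_1,\qquad0\le\tau\le1,$$
with $x^\circ$ and $h>0$ rational. By Proposition 6(i) with $t=0$, its points are pairwise more than $\varepsilon_1$ apart for $D$. Hence $\Theta/D$ is not separable.

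Take the parameter $\varphi(x(\delta_4(\beta)))$. Propositions 5 and 6(i) recover $N$ bits of $\beta$ in time polynomial in $N$. A machine with this cell can thus read its advice, which gives both lower bounds of the last row.

For the upper bounds, Lemma 1 shows in every chart that polynomially many digits of $x^*$ suffice to simulate a polynomial-time computation. They form a polynomial advice. If $\theta^*\in K^{\mathcal F}$, they are computed from $f(\mathrm{poly}(n))$ advice bits, and this bound is dominated by a member of $\mathcal F$.

*Case 2: all charts have $d_0=0$, and some chart has a nonconstant moment.* By Proposition 6(ii), every $\theta^*$ is a $D$-limit of images of rational points of its chart. So $\Theta/D$ is separable. It is infinite by Lemma 7(i).

The nonconstant moment is analytic, so one of its partial derivatives stays away from zero on a small cube. Choose there a rational segment $x(\tau)=x^\circ+\tau he_i$ in the corresponding direction. Along it, the moment is a bi-Lipschitz function of $\tau$.

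Take again the parameter $\varphi(x(\delta_4(\beta)))$. Compare an estimate of its moment with estimates on a grid of the segment. This locates $\delta_4(\beta)$ within any prescribed inverse polynomial in polynomial time. Hence $C\lceil\log n\rceil$ bits of $\beta$ can be read, for any fixed $C$, which gives both lower bounds of the second row.

For the upper bounds, the second term of (6) is absent in every chart. So $O(\log n)$ digits of $x^*$ suffice to simulate a polynomial-time computation, whatever the precision of its queries. Interleaving the binary expansions of the coordinates gives a logarithmic prefix advice. If $\theta^*\in K^{\mathcal F}$, the required approximation is computed from $f(C\lceil\log n\rceil)$ advice bits.

*Case 3: all charts have $d_0=0$ and constant moments.* By Lemma 7(i), every parameter is at distance zero from the image of a rational point of its chart. Lemma 1(iii) then gives $\mathbf{RNN}[F_\theta]=\mathbf{BPP}$ for all $\theta$. The set $\Theta\cap K^{\mathcal F}$ is nonempty, since $\Theta$ contains an algebraic point.

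Here $\Theta/D$ is countable. The relation $D=0$ says that the response laws agree on all boxes, so it is definable in $\mathbb R_{\rm an,exp}$ by (G5). It therefore has a definable set of representatives. A countable set definable in an o-minimal structure is finite, so $\Theta/D$ is finite. ∎

In particular, there are two gaps.

**Corollary 10.** *Let $(F_\theta)_{\theta\in\Theta}$ be a family of cells. If $\mathbf{RNN}[\Theta]$ contains a language outside $\mathbf{BPP}$, then it contains $\mathbf{BPP/log^*}$. If it contains a language outside $\mathbf{BPP/log^*}$, then it equals $\mathbf{P/poly}$.*

For these families, the logarithmic bound proposed in [9] holds exactly when $\Theta/D$ is separable. The criterion is often immediate, as in the following examples with $\theta\in[0,1]$.

- The noisy weight $(\theta+\omega)/2$ satisfies $D(\theta,\theta')\le|\theta-\theta'|$. It has the stochastic hierarchy.
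- The threshold $\mathbf 1[u\ge\theta]$ and the tunable noisy weight $(\theta+u\omega)/2$ satisfy $D(\theta,\theta')=1$ for $\theta\ne\theta'$. They have the analog hierarchy.
- Consider a threshold that answers with probability $|u-\theta|$ and otherwise returns $1/2$. It models an experiment that slows down near its critical value. Here $D(\theta,\theta')\le|\theta-\theta'|$, so the hierarchy is the stochastic one.

Finally, semialgebraicity cannot be weakened to o-minimality. Definition 1 makes sense for any measurable map, and a single parameter then suffices to enter the second gap.

**Proposition 11.** *For an integer $\kappa\ge2$, let $Z(\omega)=\exp(-(1-\ln\omega)^\kappa)$, with $Z(0)=0$. The non-semialgebraic devices $F_\theta(\omega)=\theta+Z(\omega)$, for $0\le\theta\le\frac12$, together decide exactly $\mathbf{BPP}/O(\log^\kappa)^*$ in polynomial time.*

*Proof.* Take $\theta=\delta_4(\alpha)/2$ and make $T$ queries at precision $2^{-T}$. With probability at least $1-e^{-10}$, one of them has $\omega\le10/T$. The least answer is then within $Z(10/T)+2^{1-T}$ of $\theta$. This yields $\Omega(\log^\kappa T)$ bits of $\alpha$, and $T$ may be any polynomial.

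Conversely, put $w=1-\ln\omega\ge1$. Then $Z'(\omega)=\kappa w^{\kappa-1}\exp(-w^\kappa+w-1)$ is non-increasing in $w$. So $Z$ is convex, and the density of $Z(\omega)$ is non-increasing. The laws of $F_\theta$ and $F_{\theta'}$ are therefore at distance $\Pr[Z\le|\theta-\theta'|]$. This is at most $1/T$ when $|\theta-\theta'|\le Z(1/T)$, which requires $O(\log^\kappa T)$ digits of $\theta$. Since $Z$ is Lipschitz and polynomial-time computable, the answers can be sampled from these digits. ∎

These classes are distinct, and they lie strictly between $\mathbf{BPP/log^*}$ and $\mathbf{P/poly}$. Indeed, a machine with $f(n)$ advice bits has at most $2^{f(n)}$ behaviors on words of length $n$. If $g(n)\le n$ and $g-f$ is unbounded, then for almost every $\alpha$ it fails to decide $\{1^i0^{n-i}:i<g(n),\ \alpha_i=1\}$, whatever its advice.

## 7. Conclusion

Real weights and real probabilities were introduced as two particular extensions of rational networks. Theorem 8 shows that together they account for every memoryless semialgebraic cell accessed with finite precision. Theorem 9 shows that the two hierarchies of [6] are the only nontrivial ones that families of such cells produce. The analog hierarchy appears over $\mathbf{BPP}$ instead of $\mathbf P$ because our networks have a fair coin.

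The results do not cover cells with hidden memory, cells that change with time, exact inputs, or Gaussian noise. The normal form is also an existence statement: we give no algorithm that finds it from a description of the cell. It would be interesting to know whether the type of a family is decidable, and which advice classes beyond those of Proposition 11 arise from cells definable with the exponential function.
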